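# Private Billing with Rebates for Tariffs with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tariffs have memory: the charge for an hour depends on an open session, an earlier peak, or which plan is cheapest so far. One reading can then alter charges for the rest of the contract. We study the deposit a customer needs to make $T$ payments that are $(\epsilon,\delta)$-differentially private and always cover the amount owed.

Let $\epsilon\le1$ and $L=\ln(e+\epsilon/\delta)$, and suppose one reading moves the running bill by at most $\Delta$. First, every deterministic tariff with $s$ bits of memory can be billed with deposit $O(\Delta(s+1)\sqrt L\log^{3/2}T/\epsilon)$ when $\delta\ge T^{-10}$. Second, for tariffs with $d$ real registers that are non-expansive in the maximum norm, the worst-case deposit is $\Theta(\Delta\sqrt{dL}\log^{3/2}T/\epsilon)$. This holds for large $T\ge(d/\epsilon)^5$ and $2^{-d}T^{-10}\le\delta\le\min(2\epsilon,1/4)$. The lower bound applies to the tariff that charges the cheapest of $d$ plans, and determines the error of the MaxSum problem up to a constant factor in this range.

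## 1 Introduction

Metered services are rarely priced one reading at a time. Machines are rented for a minimum term, networks charge for peak load, and transport operators promise the cheapest combination of tickets and passes. The bills reveal information about usage even when the readings are hidden cryptographically.

Danezis, Kohlweiss and Rial [1] address this leak with noise and rebates. The customer overpays into a hidden account, reclaims money later, and proves that the balance is never negative. The cost of privacy becomes the money tied up in the account. Their tariffs are additive: each reading has a price, and the prices are summed.

We show how far this approach extends beyond additive tariffs. Our first contribution is a mechanism that keeps the deposit polylogarithmic for *every* deterministic tariff of bounded sensitivity and polylogarithmic memory, at fixed $\epsilon$ and inverse polynomial $\delta$. It needs no linearity and no way to merge summaries of different periods. Our second contribution is a lower bound. For non-expansive register tariffs, in the parameter range stated in the abstract, it shows that the mechanism's worst-case deposit is optimal up to a constant factor.

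As a running example, take a cloud in which any use outside a current rental starts a new rental of $w\ge2$ hours, at unit price. The running bill is the least number of $w$-hour windows covering all uses so far, so one reading changes it by at most 1. However, the streams $111\ldots$ and $011\ldots$ are charged differently in about $2T/w$ hours. This tariff has $\lceil\log_2w\rceil$ bits of memory. For fixed $\epsilon,\delta$ our deposit is $O(\log w\cdot\log^{3/2}T)$.

**Discussion of the state-of-the-art.** For additive tariffs, the binary tree mechanism [2, 3] releases the running bill with polylogarithmic error. Bairaktari, Dahl and Larsen [4] and Harrison and Leeman [5] recently proved it optimal for a single counter. It also handles statistics whose sequence of increments has small $\ell_1$-sensitivity [6], a condition our example fails.

For general statistics with bounded sensitivity and bounded increments, the worst-case error is $\tilde\Theta(T^{1/3})$ at fixed $\epsilon$ and small inverse polynomial $\delta$. This is due to Jain, Raskhodnikova, Sivakumar and Smith [7]; see [8] for related bounds. Their hard statistic is MaxSum, the largest of $d$ running counts. For long streams their lower bound is $\Omega(\sqrt d/(\epsilon\log d))$. It was thus known that dimension and duration each have a cost. We prove that the two costs multiply.

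**Outline.** Section 2 gives the model and results. Section 3 constructs two ways of perturbing a tariff's state, and Section 4 builds the mechanism from them. Section 5 proves the lower bound. Appendix A classifies fixed finite-state tariffs.

## 2 Differential Privacy for Tariffs with Memory

### 2.1 Definitions

A stream $x=(x_1,\dots,x_T)$, $T\ge2$, consists of readings from a finite alphabet. Two streams are *neighbours* if they differ in one reading. A *tariff* specifies running bills $0=S_0\le S_1\le\dots\le S_T$, where $S_t$ depends on $x_1,\dots,x_t$. It has *sensitivity at most $\Delta$* if $|S_t(x)-S_t(x')|\le\Delta$ for all $t$ and all neighbours $x,x'$.

**Definition 1.** *A billing scheme with deposit $D$ outputs, after each reading, a real cumulative payment $Y_t$. On every stream, with probability one, $Y_t$ is nondecreasing and $0\le Y_t-S_t\le D$ for all $t$. The scheme is $(\epsilon,\delta)$-private if for all neighbours and all events $E$,*
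$$\Pr[Y(x)\in E]\le e^\epsilon\Pr[Y(x')\in E]+\delta .$$

The difference $Y_t-S_t$ is the hidden balance of [1]. Their $\delta$-partial $\epsilon$-differential privacy implies $(\epsilon,\delta)$-privacy, so our lower bounds apply to it too. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and
$$h=\lfloor\log_2T\rfloor+1,\qquad L=\ln(e+\epsilon/\delta).$$

**Definition 2.** *A tariff has $s$ bits of memory if, from a fixed initial state $q_0$,*
$$q_t=f_t(q_{t-1},x_t),\qquad S_t=S_{t-1}+c_t(q_{t-1},x_t),$$
*where each $q_t$ takes at most $2^s$ values.*

The functions $f_t$ and $c_t\ge0$ are arbitrary. Neither the clock nor the running bill counts towards the memory, so additive time-of-use tariffs have $s=0$.

**Definition 3.** *A $\Delta$-stable representation of a tariff consists of pseudometric spaces $(V_t,\rho_t)$, an initial state $v_0$, updates $v_t=F_t(v_{t-1},x_t)$, and maps $B_t$ with $S_t=B_t(v_t)$. For all states $v,v'$ and readings $a,a'$ we require:*

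1. $\rho_t(F_t(v,a),F_t(v',a))\le\rho_{t-1}(v,v')$;
2. $\rho_t(F_t(v,a),F_t(v,a'))\le\Delta$;
3. $|B_t(v)-B_t(v')|\le\rho_t(v,v')$.

*A $(d,\Delta)$-register tariff is one with such a representation on $\mathbb R^d$ with the maximum norm.*

Updates built from minima, maxima, averages and the addition of reading-dependent amounts satisfy condition 1. Examples of register tariffs include:

- **Peak charges.** One register is updated by $v\leftarrow\max(v,x_t)$.
- **Fare capping.** With $w$-period passes of price $\pi$, the bill is $S_t=\min(S_{t-1}+x_t,\,S_{t-w}+\pi)$. This uses $w$ registers.
- **Best of $d$ plans.** A reading $x_t\in\{0,1\}^d$ lists the period's cost under each plan, and $S_t=\min_j\sum_{i\le t}x_{i,j}$. Here $\Delta=1$. Complementing the bits turns $t-S_t$ into MaxSum.

### 2.2 The cost of privacy

**Theorem 1.** *Every tariff with $s$ bits of memory and sensitivity at most $\Delta$ has an $(\epsilon,\delta)$-private billing scheme with deposit*
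$$O\Big(\frac\Delta\epsilon\sqrt{h\min(h,L)}\,\big((s+1)h+\ln(1/\delta)\big)\Big).$$

No scheme can have a deposit below the exact sensitivity of its tariff, since some $Y_t$ would then have disjoint supports on two neighbours. So for polylogarithmic memory, fixed $\epsilon$ and $\delta\ge T^{-10}$, the sensitivity of *each* tariff determines its optimal deposit up to a polylogarithmic factor.

**Theorem 2.** *Every $(d,\Delta)$-register tariff has an $(\epsilon,\delta)$-private billing scheme with deposit*
$$O\Big(\frac\Delta\epsilon\big(\sqrt{dL}\,h^{3/2}+\sqrt{h\min(h,L)}\,\ln(1/\delta)\big)\Big).$$

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $\delta\le\min(2\epsilon,1/4)$ and $T\ge\max(T_0,(d/\epsilon)^5)$. Suppose an $(\epsilon,\delta)$-private algorithm, on every stream, estimates all running bills of the best-of-$d$ tariff within $A$ with probability at least $2/3$. Then*
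$$A\ge\frac c\epsilon\sqrt{d\min(L,d+h)}\;h^{3/2}.$$
*This holds even if the algorithm sees the whole stream in advance.*

**Corollary 1.** *Under the parameter conditions of Theorem 3, and if $\delta\ge2^{-d}T^{-10}$, the worst-case optimal deposit of a $(d,\Delta)$-register tariff is*
$$\Theta\big(\Delta\sqrt{dL}\log^{3/2}T/\epsilon\big).$$

*Proof.* Here $L=O(d+h)$. Payments estimate the bills within $D$, so Theorem 3, scaled by $\Delta$, gives the lower bound. For the upper bound, $\ln(1/\delta)\le L+\ln(1/\epsilon)\le L+h$. The second summand in Theorem 2 is therefore at most $hL+h^{3/2}\sqrt L$. This is $O(\sqrt{dL}\,h^{3/2})$ because $L=O(dh)$. □

| Tariff | Earlier bounds | This paper |
|---|---|---|
| $s$ bits of memory | $\tilde O(T^{1/3})$ [7] | $O((s+1)\log^2T)$ |
| $d$ registers | $\tilde O(T^{1/3})$ [7] | $O(\sqrt d\log^2T)$ |
| Best of $d$ plans | $\Omega(\sqrt d/\log d+\log^2T)$ [5, 7], $O(\sqrt d\log^2T)$ [7] | $\Theta(\sqrt d\log^2T)$ |

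**Table 1.** Deposits for fixed $\epsilon$, $\delta=T^{-2}$, $\Delta=1$, bounded charges per period, and $2\le d\le\epsilon T^{1/5}$.

**Limitations.** Theorem 1 is not shown to be tight in $s$. The best-of-$d$ tariff has $dh$ bits of memory, so Theorem 3 forces growth of order $\sqrt s$ up to logarithmic factors, whereas our upper bound is linear. Our schemes satisfy Definition 1, for streams fixed in advance, and we do not claim partial differential privacy for them. We analyse the amounts paid, and do not design the zero-knowledge proofs of state updates that would accompany them.

## 3 Building Blocks of the Replay Mechanism

Rescale money so that $\Delta=1$, and put $\lambda=2L/\epsilon\ge2$.

**Definition 4.** *For $r\ge0$ and $\kappa>0$, an $(r,\kappa)$-perturbation on $(V,\rho)$ is a family of positive probability densities $K(\cdot\mid w)$ on $V$ such that, for $v\sim K(\cdot\mid w)$,*
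$$\mathbb E\Big(\frac{K(v\mid w)}{K(v\mid w')}\Big)^{\lambda}\le e^{\lambda\epsilon/(2h)}\quad\text{whenever }\rho(w,w')\le1,\tag{1}$$
$$\mathbb E\,e^{\kappa(\rho(v,w)-r)}\le2.\tag{2}$$

**Perturbing a finite memory.** A finite memory comes with no notion of distance, and one reading may change all its bits. We define a distance by comparing future bills, a quantitative form of Myhill–Nerode equivalence. We then apply the exponential mechanism [9].

**Lemma 1.** *A tariff with $s$ bits of memory and sensitivity at most 1 has a 1-stable representation whose spaces admit $(r,\kappa)$-perturbations with*
$$\kappa=\frac{\epsilon}{8\sqrt{h\min(h,L)}},\qquad r=\frac{s\ln2}{\kappa}.$$

*Proof.* Let $Q_t$ be the set of states reachable at time $t$, and put $V_t=Q_t\times\mathbb R$. Define
$$F_t((q,y),a)=(f_t(q,a),\,y+c_t(q,a)),\qquad B_t(q,y)=y.$$
For a word $u$ of length between $0$ and $T-t$, let $B(v;u)$ be the bill after processing $u$ from $v\in V_t$. Set
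$$\rho_t(v,v')=\max_u|B(v;u)-B(v';u)|.$$

Condition 1 of Definition 3 holds because $au$ is itself a continuation at time $t-1$. Condition 3 follows by taking $u$ empty. For condition 2, the difference $B((q,y);au)-B((q,y);a'u)$ does not depend on $y$. Since $q$ is reachable, it is a difference of true bills on neighbouring streams, and has absolute value at most 1.

Take $K(v\mid w)\propto e^{-2\kappa\rho_t(v,w)}$ with respect to counting measure times Lebesgue measure. We have $\rho_t((q,y),w)\ge|y-B_t(w)|$, with equality when $q$ is the memory state of $w$. Hence
$$\int e^{-2\kappa\rho_t(v,w)}dv\ge\frac1\kappa,\qquad\int e^{-\kappa\rho_t(v,w)}dv\le\frac{2^{s+1}}\kappa .$$
Thus $\mathbb Ee^{\kappa\rho_t(v,w)}\le2^{s+1}$, which is (2).

If $\rho_t(w,w')\le1$, the ratio of the two densities lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$ with $\epsilon_0=4\kappa$. When $L\ge h$ we have $\epsilon_0=\epsilon/(2h)$, and (1) is immediate. Otherwise we use the fact that such a ratio bound gives Rényi divergence at most $\alpha\epsilon_0^2/2$ at every order $\alpha>1$ [10]. The left side of (1) is then at most
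$$e^{\lambda(\lambda+1)\epsilon_0^2/2}\le e^{\lambda^2\epsilon_0^2}=e^{\lambda\epsilon/(2h)}.\qquad\square$$

**Perturbing registers.** Gaussian noise would lose a factor $\sqrt{\log d}$ in the maximum norm. For a single release, this loss was removed in [11, 12]. We need noise that also satisfies (1) and (2). We obtain it from a subset of the cube with small surface area, as used in [13, 14].

**Lemma 2.** *The space $(\mathbb R^d,\|\cdot\|_\infty)$ admits an $(r,\kappa)$-perturbation with*
$$r=\frac{16\pi\sqrt{dhL}}\epsilon,\qquad\kappa\ge\frac{\epsilon}{8\sqrt{h\min(h,L)}}.$$

*Proof.* Put $G=\epsilon/(4\sqrt{hL})$, $\gamma=\epsilon/(8h)$ and $\kappa=G/2+\gamma$. Then $r=4\pi\sqrt d/G$.

The probability density $f(z)=\prod_j\cos^2(\pi z_j/2)$ on $[-1,1]^d$ satisfies $\int\|\nabla f\|_2^2/f=\pi^2d$. By Cauchy–Schwarz, $\int\|\nabla f\|_2\le\pi\sqrt d$. By the coarea formula, some set $\{f\ge t\}$ with $0<t<1$ has surface area at most $\pi\sqrt d$ times its volume.

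Let $\Gamma\subseteq[-r,r]^d$ be this set scaled by $r$. It is invariant under sign changes, and it is convex because $f$ is log-concave. Its ratio of surface area to volume is at most $G/4$.

Let $\Gamma_t$ be the Euclidean $t$-neighbourhood of $\Gamma$. By the Brunn–Minkowski inequality, $\ln\operatorname{vol}\Gamma_t$ is concave in $t$, so $\operatorname{vol}\Gamma_t\le e^{Gt/4}\operatorname{vol}\Gamma$. Write $a_2(z)$ and $a_\infty(z)$ for the distances from $z$ to $\Gamma$ in the Euclidean and maximum norms. Then
$$\int e^{-Ga_2(z)/2}dz=\int_0^\infty\frac G2e^{-Gt/2}\operatorname{vol}\Gamma_t\,dt\le2\operatorname{vol}\Gamma.\tag{3}$$

The perturbation adds noise with density $p\propto e^{-\psi}$, where $\psi=Ga_2+\gamma a_\infty$. The normalising integral is at least $\operatorname{vol}\Gamma$, and $\|z\|_\infty-r\le a_\infty(z)\le a_2(z)$. So (3) implies (2).

For (1), let $u=w-w'$, so $\|u\|_\infty\le1$. A change of variables gives
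$$\int p(z)^{1+\lambda}p(z+u)^{-\lambda}dz=\mathbb E_{y\sim p}\,e^{(1+\lambda)(\psi(y)-\psi(y-u))}.$$
Since $a_2$ is convex and $a_\infty$ is 1-Lipschitz in the maximum norm, almost everywhere
$$\psi(y)-\psi(y-u)\le G\langle\nabla a_2(y),u\rangle+\gamma.$$
Given the absolute values of the coordinates of $y$, their signs are independent and uniform. Changing the sign of $y_j$ changes only the sign of the $j$-th coordinate of $\nabla a_2(y)$. As $\|\nabla a_2\|_2\le1$ and $\cosh t\le e^{t^2/2}$, the expectation is at most
$$e^{(1+\lambda)^2G^2/2+(1+\lambda)\gamma}\le e^{2\lambda^2G^2+2\lambda\gamma}=e^{\lambda\epsilon/(2h)}.\qquad\square$$

## 4 Private Billing by Replay

The binary tree mechanism adds up noisy totals of blocks. Under a tariff with memory, a block has no total until its starting state is known, and that state depends on all earlier readings. We therefore replay each block from a starting state that has *already been perturbed*. Reusing this state costs no further privacy, and stability prevents its error from growing.

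Let $p(t)$ be $t$ minus the largest power of two dividing $t$, as in a Fenwick tree [15].

**Listing 1.** Mechanism Replay

Set $\tilde v_0=v_0$, $Y_0=0$ and $A=hr+\kappa^{-1}\ln(8\cdot4^h/\delta)$. On reading $x_t$:

- Compute $w_t$ by running the tariff on $x_{p(t)+1},\dots,x_t$ from $\tilde v_{p(t)}$.
- Draw $\tilde v_t\sim K_t(\cdot\mid w_t)$ and set $\hat S_t=B_t(\tilde v_t)$.
- Let $y_t$ be the point of $[S_t,S_t+2A]$ nearest to $\hat S_t+A$.
- Bring the total payment to $Y_t=\max(Y_{t-1},y_t)$.

**Lemma 3.** *For a 1-stable representation with $(r,\kappa)$-perturbations $K_t$, Replay is an $(\epsilon,\delta)$-private billing scheme with deposit $2A$.*

*Proof.* The payments are nondecreasing. Since $S_t$ is nondecreasing, $S_t\le Y_t\le S_t+2A$ always holds. We prove privacy in three steps.

*The perturbed states are private.* Let $x,x'$ differ at time $i$, and fix $\tilde v_1,\dots,\tilde v_{t-1}$. If $i\notin(p(t),t]$, both streams give the same $w_t$. Otherwise conditions 1 and 2 place the two values of $w_t$ within distance 1. Intervals $(p(t),t]$ of equal length are disjoint, so at most $h$ of them contain $i$.

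Let $Z$ be the log-likelihood ratio of the whole sequence $\tilde v$ under $x$ and $x'$. Successive conditioning and (1) give $\mathbb E_xe^{\lambda Z}\le e^{\lambda\epsilon/2}$. For every event $E$,
$$\Pr_x[E]-e^\epsilon\Pr_{x'}[E]\le\mathbb E_x(1-e^{\epsilon-Z})_+\le\mathbb E_x(Z-\epsilon)_+\le\frac{\mathbb E_xe^{\lambda(Z-\epsilon)}}\lambda\le\frac{\epsilon e^{-L}}{2L}\le\frac\delta2.$$

*The estimates are accurate.* Let $v_t$ be the true state and $e_t=\rho_t(\tilde v_t,w_t)$. Condition 1 gives
$$\rho_t(\tilde v_t,v_t)\le e_t+\rho_{p(t)}(\tilde v_{p(t)},v_{p(t)}).$$
By condition 3, $|\hat S_t-S_t|$ is at most the sum of $e_u$ over the nonzero terms $u$ of $t,p(t),p(p(t)),\dots$. There are at most $h$ such terms. Successive conditioning, (2) and Markov's inequality give
$$\Pr[|\hat S_t-S_t|>A]\le2^he^{-\kappa(A-hr)}=2^{-h}\delta/8.$$
Since $T<2^h$, all estimates are within $A$ except with probability $\delta/8$.

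*The payments are private.* When all estimates are within $A$, we have $Y_t=\max_{u\le t}(\hat S_u+A)$, a function of $\tilde v$ alone. The payments therefore satisfy Definition 1 with additive term at most $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. □

Theorem 1 follows from Lemmas 1 and 3, and Theorem 2 from Lemmas 2 and 3.

**Other statistics.** Monotonicity of $S_t$ was used only to turn estimates into payments. The estimates $\hat S_t$ meet the same bounds, except with probability $\delta/8$, for non-monotone statistics that satisfy the remaining hypotheses.

## 5 Proof of the Lower Bound

We combine two known ideas. The first, from [4] (see also [5]), is that extreme errors of subtrees telescope along a path. The second is to trace a record by correlating it with the output [16]. Our test sums over coordinates and tree levels together. These terms may be strongly dependent, so we control false positives through either the record's signs or its position, whichever has more randomness.

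### 5.1 Many counters

Fix $b=10^4$. For integers $d,H\ge1$, a *table* $X$ has $N=b^H$ blocks, each with $m=100d^2$ rows from $\{0,1\}^d$. Let $P(X)_{i,j}$ be the sum of column $j$ over the first $i$ blocks.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1\le\eta\le c_0(d+H)$, and let $\mathcal A$ be $(\eta,1/4)$-private under replacement of one row. If $\|\mathcal A(X)-P(X)\|_\infty\le A$ with probability at least $2/3$ for every table, then*
$$A\ge c_0H^{3/2}\sqrt{d/\eta}.$$

*Proof.* We may assume $A>0$. Put $M=1+2bA/H$.

*The test.* Identify the blocks, in order, with the leaves of a complete $b$-ary tree. Write $vc$ for the $c$-th child of $v$, with $c\in\{1,\dots,b\}$ taken cyclically. For an array $y\in\mathbb R^{N\times d}$, let $\mu_j(v)$ be the minimum of $y_{i,j}$ over the leaves below $v$. Call $\mu_j(vc)-\mu_j(v)\ge0$ the *gap* of the child $vc$, and define
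$$g_j(v,c)=\min\{\mu_j(vc)-\mu_j(v),\,M\},\qquad u_j(v,c)=g_j(v,c+1)-g_j(v,c-1).$$
Then $|u_j(v,c)|\le M$ and $\sum_cu_j(v,c)=0$.

For a leaf $I$, write its path from the root as $v_\ell=v_{\ell-1}c_\ell$, $1\le\ell\le H$. For $\sigma\in\{\pm1\}^d$ define
$$\Phi=\sum_{\ell,j}\sigma_ju_j(v_{\ell-1},c_\ell),$$
$$U_1=\sum_j\Big(\sum_\ell u_j(v_{\ell-1},c_\ell)\Big)^2,\qquad U_2=\sum_{\ell,c}\Big(\sum_j\sigma_ju_j(v_{\ell-1},c)\Big)^2.$$
Set
$$\tau=dH/8,\qquad\nu=600\,b\,dH\,(M^2+\min(d,H)),\qquad J=\tau^2/(2\nu).$$
The test *accepts* $(y,I,\sigma)$ if $\Phi\ge\tau$ and $\min(U_1,U_2)\le\nu$.

*Claim 1. For fixed $y$ and independent uniform $I,\sigma$, the test accepts with probability at most $2e^{-J}$.*

Given $I$, Hoeffding's inequality in the signs yields $\Pr[\Phi\ge\tau,\ U_1\le\nu]\le e^{-J}$.

Given $\sigma$, the level sums in $\Phi$ are martingale differences. The square of the $\ell$-th one is at most the level-$\ell$ part of $U_2$, which is determined by $v_{\ell-1}$. Hoeffding's lemma gives $\mathbb Ee^{\theta\Phi-\theta^2U_2/2}\le1$. Taking $\theta=\tau/\nu$ yields $\Pr[\Phi\ge\tau,\ U_2\le\nu]\le e^{-J}$. This proves Claim 1.

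Now choose a uniform table $X$, a uniform block $I$, and a uniform row position in that block. Let $x$ be the row there, and put $\sigma=2x-\mathbf 1$. Form $X'$ by replacing that row with an independent uniform row $x'$.

*Claim 2. If $J\ge1$, the test accepts $(\mathcal A(X)-P(X'),I,\sigma)$ with probability at least $0.3$.*

Let $y=\mathcal A(X)-P(X)$ and $\xi_j=\mathbf 1[x_j\ne x'_j]$. The tested array is
$$y^+_{i,j}=y_{i,j}+\sigma_j\xi_j\mathbf 1[i\ge I].$$
The leaf $I$ is independent of $(X,y)$. The vector $\xi$ is uniform and independent of $(X,y,I,\sigma)$. Below, a superscript $+$ marks quantities computed from $y^+$, and all others are computed from $y$.

Call $(\ell,j)$ *good* if $1<c_\ell<b$ and both children $v_{\ell-1}(c_\ell\pm1)$ have gap at most $M-1$ in column $j$. Call it *bad* otherwise.

Fix $y$ with $\|y\|_\infty\le A$. In each column, the gaps along the path telescope to at most $2A$. Given $v_{\ell-1}$, each of $c_\ell\pm1$ has the same distribution as $c_\ell$. The gaps of these two siblings therefore have expected total at most $4A$. By Markov's inequality, the expected number of bad pairs is at most
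$$d\Big(\frac{2H}b+\frac{4A}{M-1}\Big)=\frac{4dH}b.$$
So the probability that $\|y\|_\infty\le A$ and more than $dH/12$ pairs are bad is at most $48/b<0.01$.

The signs $\sigma$ need not be independent of $y$, but we only need second moments. Let $\Sigma$ be the average of $(2z-\mathbf 1)(2z-\mathbf 1)^\top$ over the rows $z$ of block $I$. Then $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le d^2/m=0.01$. Thus the event $\mathcal G=\{\|\Sigma\|_{\rm op}\le2\}$ has probability at least $0.99$.

Given $(X,y,I)$, and on $\mathcal G$, averaging over the row position gives $\mathbb E\langle\sigma,a\rangle^2\le2\|a\|_2^2$ for every vector $a$. Orthogonality of martingale differences gives $\mathbb EU_1\le dHM^2$. Consequently
$$\mathbb E[\Phi^2\mathbf 1_{\mathcal G}]\le2dHM^2,\qquad\mathbb E[(U_1+U_2)\mathbf 1_{\mathcal G}]\le3b\,dHM^2.$$
Since $J\ge1$, we have $2dHM^2/\tau^2\le0.01$. By Markov's inequality, with probability at least $2/3-0.04>0.6$, all of the following hold:

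- at most $dH/12$ pairs are bad;
- $\Phi\ge-\tau$;
- $U_1+U_2\le300\,b\,dHM^2$.

Independently, $\sum_j\xi_j\ge d/2$ with probability at least $1/2$. We show that these four events imply acceptance.

In passing from $y$ to $y^+$, every minimum in column $j$ moves by an amount between $0$ and $\sigma_j\xi_j$. Each gap thus moves by at most 1, and each $u_j$ by at most 2.

For a good pair, truncation at $M$ affects neither sibling, in either array. The left sibling lies wholly before $I$ and the right sibling wholly after it. Hence $u_j(v_{\ell-1},c_\ell)$ moves by exactly $\sigma_j\xi_j$, and
$$\Phi^+\ge\Phi+\frac{dH}2-3\cdot\frac{dH}{12}\ge\tau.$$
Also $U_1^+\le2U_1+8dH^2$ and $U_2^+\le2U_2+8bHd^2$, so $\min(U_1^+,U_2^+)\le\nu$. This proves Claim 2.

*Applying privacy.* The array $\mathcal A(X')-P(X')$ is independent of $(I,\sigma)$, so Claim 1 applies to it. Given $X,X',I,\sigma$, acceptance is a fixed event of the algorithm's output, and the two tables differ in at most one row. If $J\ge1$, privacy and averaging give
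$$0.3\le2e^{\eta-J}+\tfrac14,$$
so $J\le\eta+\ln40\le5\eta$. The bound $J\le5\eta$ also holds if $J<1$.

Since $M^2\le2+8b^2A^2/H^2$, there is an absolute constant $C$ such that
$$dH\le C\eta\big(A^2/H^2+\min(d,H)\big).$$
Now $dH\ge\frac12(d+H)\min(d,H)$. If $\eta\le(d+H)/(4C)$, the last term contributes at most $dH/2$. This leaves $A^2\ge dH^3/(2C\eta)$. □

### 5.2 From counters to the cheapest plan

*Proof of Theorem 3.* We repeat rows and use group privacy, following [17]. Let $H=\lfloor(\log_bT)/20\rfloor$, with $T_0$ large enough that $c_0H\ge1$. Put
$$\Lambda=\min\Big\{\ln\Big(1+\frac{e^\epsilon-1}{4\delta}\Big),\ c_0(d+H)\Big\},\qquad k=\lfloor\Lambda/\epsilon\rfloor.$$
Since $\delta\le1/4$, we have $\Lambda\ge\epsilon$, and hence $k\ge\Lambda/(2\epsilon)$. Since $\delta\le2\epsilon$, we have $\Lambda\ge\ln(9/8)$ and $\Lambda=\Omega(\min(L,d+h))$.

Encode a table as a stream, with $W=Nmk$. For each block $i$, first list its rows, repeating each $k$ times. Then for $j=1,\dots,d$:

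1. Append $W$ readings that cost 1 under every plan except $j$, and 0 under $j$.
2. Append $W$ readings that cost 1 under plan $j$ alone.

The table contributes between $0$ and $W$ to each plan. After step 1, plan $j$ is therefore cheapest, and the bill is $kP(X)_{i,j}$ plus a known offset. Step 2 makes the offsets of all plans equal again.

We have $k\le2dH/\epsilon$, $N^2\le T^{1/10}$ and $d^4/\epsilon\le T^{4/5}$. For $T_0$ large, the stream has length
$$N(mk+2dW)\le300d^3N^2k\le600HT^{9/10}\le T.$$
Pad it with zeros.

The given algorithm now estimates $P(X)$ within $A/k$ with probability at least $2/3$. Replacing one row changes at most $k$ readings. By group privacy, this estimator is private with parameters
$$k\epsilon\le\Lambda\qquad\text{and}\qquad\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}\le\frac14.$$
Lemma 4, with $\eta=\max(1,\Lambda)\le9\Lambda$, gives
$$A\ge c_0kH^{3/2}\sqrt{d/\eta}\ge\frac{c_0}{6\epsilon}\sqrt{d\Lambda}\,H^{3/2}.$$
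As $H=\Theta(h)$, the theorem follows. □

## 6 Conclusions

Rebates remain effective well beyond additive pricing. At fixed $\epsilon$ and inverse polynomial $\delta$, bounded sensitivity and polylogarithmic memory suffice for a polylogarithmic deposit. For register tariffs in the range of Corollary 1, we determined the worst-case deposit up to a constant factor, and the best-of-$d$ tariff attains it. Whether the linear dependence on $s$ in Theorem 1 can be reduced to $\sqrt s$, at the cost of logarithmic factors, remains open.

## A Fixed Finite-State Tariffs

Consider a tariff as in Definition 2 whose state set and rules depend on neither $t$ nor $T$. Only three growth rates are possible.

**Theorem 4.** *Fix such a tariff, an $\epsilon\in(0,1]$, and a $\delta>0$ that is sufficiently small in terms of the tariff. As $T\to\infty$, the optimal deposit is $O(1)$, $\Theta(\log^{3/2}T)$, or $\Theta(T)$.*

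*Proof.* After the reading in which they differ, two neighbouring streams trace a walk in a finite graph on pairs of states. Weight each edge by the difference of the two charges.

Suppose some cycle reachable in this way has nonzero weight. Repeating it gives sensitivity $\Omega(T)$, and hence deposit $\Omega(T)$. Paying the largest charge in every period achieves $O(T)$.

Otherwise the sensitivity is bounded independently of $T$, since every walk decomposes into cycles and a simple path. Theorem 1 then gives deposit $O(\log^{3/2}T)$. Choose a word $u$ leading to a state $q$ in a strongly connected component with no outgoing transitions.

If all cycles in this component have the same mean charge $\mu$, then $S_t=\mu t+O(1)$ on streams beginning with $u$. By bounded sensitivity, the same holds on every stream. Paying $\mu t$ plus a constant is perfectly private and has deposit $O(1)$.

If two cycles have different means, repeating them and connecting them to $q$ gives two closed walks at $q$ with different means. Repeating these walks in turn, we may take them to have a common length $w$ and different total charges.

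After the prefix $u$, encode the bits of a table with $d=1$ by these two walks. A table with $H=\Theta(\log T)$ fits in $T$ periods, and the bills determine its prefix sums by known affine maps. Replacing one bit changes at most $w$ readings. If $we^w\delta\le1/4$, group privacy and Lemma 4 with $\eta=w$ give deposit $\Omega(\log^{3/2}T)$. □
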